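# A Recursive Bound on the Average Distance of a Binary Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average distance problem of Ahlswede and Katona (1977) asks how small the average Hamming distance of a binary code of length $n$ and size $M=a2^n$ can be. Yu and Tan (2019) gave a lower bound for $a\le 1/2$ and showed that it asymptotically exhausts the linear program of Fu, Wei, and Yeung. We replace that program by a relaxation to integer-valued functions and obtain an explicit bound that is strictly stronger for every $0<a<1/2$ other than $1/4$. For $3/16\le a\le 1/2$, it is within $1/45$ of the true minimum. For every $n\ge2$, it is attained by lexicographic segments for at least $\lfloor n^2/4\rfloor+1$ sizes $M\le 2^{n-1}$, among them the integers nearest to $2^n/3$ and $2^n/5$. Together with a theorem of Yu, it gives a finite-dimensional formula for the dimension-free maximum of the degree-1 Fourier weight on some neighborhood of each of infinitely many densities, including $1/2$ and $1/4$. We also determine the maximum noise stability at density $3/8$ for all nonnegative correlations.

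## I. Introduction

Let $A\subseteq\{-1,1\}^n$ be a code of size $M$ and density $a=M/2^n$. Its average distance $D(A)$ is the expected Hamming distance between two independent uniform codewords. Ahlswede and Katona [1] asked for the minimum $D^*(n,M)$ of $D(A)$. Ahlswede and Althöfer [2] treated exponentially small densities asymptotically. For large codes, Althöfer and Sillke [3] proved that a subcube is optimal at $a=1/2$. Fu, Wei, and Yeung [4] used linear programming to settle $a=1/4$ and a few sizes adjacent to these two. Yu and Tan [5] found the asymptotic value of that linear program, which improved the bound for $a<1/4$.

Later progress used other methods. Yu [6] strengthened Chang's bound [7] by induction on the dimension, and showed that Hamming balls are asymptotically optimal at all sufficiently small densities. Fang and Huang [8] proved that subcubes are optimal at $a=1/8$, and Ky [9] extended their argument to a bound for $a\le1/4$. The closest work to ours is that of Ky and Dang [10]. With computer assistance, they proved that lexicographic segments are optimal at the four densities $1/3,1/5,1/9,1/17$. These densities are not dyadic, so for codes their result is asymptotic.

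In this paper, we prove a bound that follows the binary expansion of $a$. It solves the finite problem exactly at infinitely many densities, including $3/16$, $5/16$, $3/8$ and $7/16$, and it is nearly tight throughout $[3/16,1/2]$. The idea is to relax indicators to integer-valued functions. This class is closed under summing out a coordinate, an operation that doubles the mean modulo one and so permits a sharp induction.

The problem has an equivalent Fourier form. If $\mathbf W_1[1_A]$ is the degree-1 Fourier weight of the indicator of $A$, then
$$D(A)=\frac n2-\frac{\mathbf W_1[1_A]}{2a^2}.\tag{1}$$
Our bound is therefore also a level-1 inequality.

Section II fixes notation and recalls Yu–Tan's bound. Section III states the new bound and compares it with earlier ones. Sections IV and V treat Fourier weights and noise stability. The longer proofs are in the appendices.

## II. Background

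### A. Definitions

Expectations on the cube are uniform. For $f:\{-1,1\}^n\to\mathbb R$, put $\hat f_S=\mathbb E[f\prod_{i\in S}x_i]$, $\hat f_i=\hat f_{\{i\}}$, and $\mathbf W_k[f]=\sum_{|S|=k}\hat f_S^2$; see [11]. Two independent codewords differ in coordinate $i$ with probability $(1-\hat f_i^2/a^2)/2$, where $f=1_A$. This gives (1). Complementation preserves $\mathbf W_1$, so it suffices to consider $a\le1/2$.

For dyadic $a$, let $W(a)$ be the supremum of $\mathbf W_1[1_A]$ over codes of density $a$ and arbitrary length. This function extends continuously to $[0,1]$ [6, Section II].

We write $\|x\|$ for the distance from $x\in\mathbb R$ to the nearest integer, and
$$V(x):=\|x\|\,(1-\|x\|).$$

### B. Yu–Tan's Bound and Lexicographic Segments

**Theorem 1** (Yu and Tan [5]). *For $a=M/2^n\le1/2$,*
$$D^*(n,M)\ge\frac n2-\varphi(a),\qquad \varphi(a):=\begin{cases}\frac1{\sqrt a}-1,&a\le\frac14,\\[2pt] \frac1{4a},&\frac14<a\le\frac12.\end{cases}$$

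The *lexicographic segment* of size $M$ consists of the first $M$ points in lexicographic order. Its first degree-1 coefficient has absolute value $\|a\|$. One of its two sections is constant, and the other is a segment of density $2a$ modulo one. By induction, its degree-1 weight is
$$L(a):=\sum_{j\ge0}4^{-j}\|2^ja\|^2,\tag{2}$$
a formula that also appears in [10]. Thus $D^*(n,M)\le n/2-L(a)/(2a^2)$.

## III. Recursive Bounds

We first state the bound and its cases of equality, and then compare it with known results.

### A. Recursive Bounds

Define the nondecreasing 1-Lipschitz function
$$\lambda(q):=\begin{cases}q-\sqrt3\,q^{3/2},&0\le q\le\frac4{27},\\ q/3,&\frac4{27}\le q\le\frac3{16},\\ 1/16,&q\ge\frac3{16}.\end{cases}$$
For $0\le x\le3/16$, put
$$P(x):=\tfrac14V(2x)+\tfrac14\lambda(2x),\qquad Q(x):=\max\{\lambda(x),\,x-\tfrac{29}{256}\}.$$
For $a\in[0,1/2]$, let $\tau=\tau(a)$ be the least $j\ge0$ with $\|2^ja\|<3/16$. If there is no such $j$, set $\tau=\infty$ and $U(a):=L(a)$. Otherwise put $x=\|2^\tau a\|$ and
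$$U(a):=\sum_{j<\tau}4^{-j}\|2^ja\|^2+4^{-\tau}\cdot\begin{cases}V(x)-P(x),&\tau\le1,\\ V(x)-Q(x),&\tau\ge2.\end{cases}\tag{3}$$
Thus $U$ keeps the terms of (2) until $\|2^ja\|$ drops below $3/16$, and estimates only the remaining tail.

**Theorem 2** (Recursive Bound). *For all $n$ and $M$ with $0<a=M/2^n\le1/2$,*
$$D^*(n,M)\ge\frac n2-\frac{U(a)}{2a^2}.$$

Theorem 2 is proved in Appendix A. The indicator of $A$ is turned into an odd integer-valued function that has $a$ as one of its degree-1 coefficients. We bound the weight of such a function above degree one by summing out one coordinate at a time. When no coordinate is suitable, we use a trigonometric minorant of $\|x\|^2$. This last device comes from Fang and Huang [8] and Ky [9], who use two frequencies where we use three.

The next proposition measures the accuracy of $U$. It and Theorem 3 are proved in Appendix B.

**Proposition 1.** *The following hold.*

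1. *$U(a)<2a^2\varphi(a)$ for all $a\in(0,1/2)\setminus\{1/4\}$.*
2. *$U(a)-L(a)\le\frac1{160}$ for $a<3/16$, and $U(a)-L(a)\le\frac1{40}\,4^{-\max\{\tau(a),2\}}\le\frac1{640}$ for $3/16\le a\le1/2$.*
3. *$U(a)\le a/2$ on $[0,1/2]$, and $U(a)\le a/2-1/64$ on $[5/16,3/8]$.*

Let
$$\mathcal K:=\{a\in(0,1/2]:\ \|2^ja\|\notin(0,3/16)\text{ for all }j\ge0\}.$$

**Theorem 3** (Optimality of Lexicographic Segments). *Let $0<a=M/2^n\le1/2$.*

1. *If $a\in\mathcal K\cup\{1/8,7/16\}$, then*
$$D^*(n,M)=\frac n2-\frac{L(a)}{2a^2}.$$
2. *For $n\ge2$, exactly $\lfloor n^2/4\rfloor+1$ sizes have $a\in\mathcal K$. They include the integers nearest to $2^n/3$ and $2^n/5$.*
3. *If $a\ge3/16$, the average distance of the lexicographic segment exceeds $D^*(n,M)$ by at most $1/45$.*

*Remark.* The minimizers need not be unique. The Hamming balls of radius one in dimensions $4$ and $5$ are also optimal, at densities $5/16$ and $3/16$.

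### B. Comparisons to Other Bounds

The table compares Theorem 1 with the exact values of $n/2-D^*(n,M)$ given by Theorem 3.

| $a$ | $3/16$ | $13/64$ | $5/16$ | $11/32$ | $3/8$ | $13/32$ | $7/16$ |
|---|---|---|---|---|---|---|---|
| $\varphi(a)$, rounded | $1.309$ | $1.219$ | $0.800$ | $0.727$ | $0.667$ | $0.615$ | $0.571$ |
| exact value | $10/9$ | $179/169$ | $18/25$ | $157/242$ | $11/18$ | $189/338$ | $26/49$ |

The case $a=1/8$ of Theorem 3 is due to Fang and Huang [8]. Ky's inequality [9, (3.1)], applied to $1_A(\mathbf x)-1_A(-\mathbf x)$, gives
$$W(a)\le\frac a2-\min\Big\{\frac a8,\Big(\frac14-a\Big)^2\Big\},\qquad a\le\frac14.\tag{4}$$
Our $U$ is strictly smaller on $(0,1/4)\setminus\{1/8\}$; see Appendix B.

Theorem 2 does not supersede every earlier result. As $a\to0$, $U(a)$ has order $a^{3/2}$, so the bounds of Chang [7] and Yu [6] are better there. Yu has a second bound designed for $a$ near $1/2$, and we do not claim that $U$ improves it in that range. Nor does Theorem 2 recover the values at $1/9$ and $1/17$ from [10].

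## IV. Bounds on Fourier Weights

The functions $L$, $W$ and $U$ are continuous; for $U$, see (9). Hence (1) and Theorem 2 give the following.

**Corollary 1.** *For every real $a\in[0,1/2]$, we have $L(a)\le W(a)\le U(a)$. In particular, $W=L$ on $\mathcal K$.*

The set $\mathcal K$ contains $1/3$ and $1/5$. So Corollary 1 gives a proof by hand of Ky and Dang's values $W(1/3)=4/27$ and $W(1/5)=32/375$, though not of their uniqueness and stability statements. It also contains $\frac13+\frac1{15}(-\frac12)^j$ for every $j\ge0$, that is, $2/5,3/10,7/20,\dots$. This confirms infinitely many cases of [10, Conjecture 10].

We can also determine $W$ on certain intervals. Let $I(a)=\phi(\Phi^{-1}(a))$, where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and set $I(0)=I(1)=0$. Yu [6, Theorem 5] proved that there is $a_0>0$ such that
$$W(a)=I(a)^2\qquad\text{for }0\le a\le a_0.\tag{5}$$
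Define
$$G_k(a):=\max\Big\{\mathbf W_1[g]+\big(\mathbb E\,I(g)\big)^2:\ g:\{-1,1\}^k\to[0,1],\ \mathbb Eg=a\Big\}.$$
For $m\ge1$, let $a_m:=\frac13(1-(-2)^{-m})$. These are the densities $\frac12,\frac14,\frac38,\frac5{16},\frac{11}{32},\dots$

**Theorem 4** (Exact Weight on Intervals). *For each $m\ge1$, let $k$ be the integer $4^mL(a_m)$. Then $W=G_k$ on some neighborhood of $a_m$. In particular, for all $a\le1/2$ sufficiently close to $1/2$,*
$$W(a)=\max_{0\le b\le a}\Big\{b^2+\tfrac14\big(I(a+b)+I(a-b)\big)^2\Big\}.$$

The proof is in Appendix C. It does not quantify the neighborhoods.

## V. Application to Noise Stability

Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent pairs of uniform signs with correlation $\rho$. Put
$$q_\rho(A):=\mathbb P(\mathbf X\in A,\mathbf Y\in A)=\sum_{k\ge0}\rho^k\,\mathbf W_k[1_A].$$
Yu and Tan [12] used a degree-1 bound to maximize this quantity at density $1/4$. Our bound settles density $3/8$.

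**Proposition 2.** *If $A$ has density $3/8$ and $0\le\rho\le1$, then*
$$q_\rho(A)\le\frac{9+11\rho+3\rho^2+\rho^3}{64},$$
*with equality for the lexicographic segment.*

*Proof.* Let $2\eta$ be the density of $A\cap(-A)$. The weights of $1_A$ of even degree sum to $3/16+\eta$, and those of odd degree sum to $3/16-\eta$.

The set $A\setminus(-A)$ has the same degree-1 coefficients as $A$, and its density is $a'=3/8-2\eta$. Proposition 1(3) gives $U(a')\le 5/64+a'/4$ for $a'\le3/8$. Hence $w:=\mathbf W_1[1_A]\le11/64-\eta/2$, and
$$\begin{aligned}q_\rho(A)&\le\tfrac9{64}+\rho w+\rho^2\big(\tfrac3{64}+\eta\big)+\rho^3\big(\tfrac3{16}-\eta-w\big)\\&\le\frac{9+11\rho+3\rho^2+\rho^3}{64}-\frac\eta2\,\rho(1-\rho)^2.\end{aligned}$$
The segment depends on three coordinates and has $\eta=0$ and $w=11/64$, so it attains equality. ∎

## Appendix A. Proof of Theorem 2

We first collect estimates for integer-valued functions, then study the function that enters the induction, and finally prove the theorem.

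### A. Properties of Integer-Valued Functions

Let $\mathcal H$ be the class of integer-valued functions $h$, on cubes of any finite dimension, that satisfy $h(-\mathbf x)=-h(\mathbf x)$. With $\ell=\sum_i\hat h_ix_i$, put
$$\nu(h):=\mathbb E(h-\ell)^2=\mathbb Eh^2-\mathbf W_1[h],\qquad \alpha_i:=\|\hat h_i\|,\qquad s_i:=\|2\hat h_i\|.$$
These quantities are unchanged if we reflect a coordinate or add an integer multiple of $x_i$ to $h$. So we may *normalize* $h$ to have $\hat h_i=\alpha_i$ for all $i$.

Let $h^{(j)}:=h|_{x_j=1}+h|_{x_j=-1}$. Then $h^{(j)}\in\mathcal H$, and its coefficients are $2\hat h_i$ for $i\ne j$. Their distances to the integers are the numbers $s_i$.

**Lemma 1.** *For $h\in\mathcal H$ and every $j$, $\ 4\nu(h)\ge V(s_j)+\nu(h^{(j)})$.*

*Proof.* Let $d=h|_{x_j=1}-h|_{x_j=-1}$. Then $2h=h^{(j)}+x_jd$ and $\mathbb Ed=2\hat h_j$, so $4\nu(h)=\nu(h^{(j)})+\operatorname{Var}d$. Since $d$ is integer-valued, $(d-r)(d-r-1)\ge0$ for $r=\lfloor\mathbb Ed\rfloor$. Taking expectations gives $\operatorname{Var}d\ge V(\mathbb Ed)$. ∎

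Define $c_1=0.09022\ldots$, $c_2=0.01614\ldots$ and $c_3=0.00278\ldots$ by
$$c_1-c_2=\frac2{27},\qquad c_1+2c_2=\frac2{3\sqrt3\,\pi},\qquad c_1-4c_2+9c_3=\frac1{2\pi^2}.$$

**Lemma 2.** *For $h\in\mathcal H$, let $\Pi_k=\prod_i\cos(2\pi k\hat h_i)$. Then*
$$\nu(h)\ge\tfrac2{27}-c_1\Pi_1+c_2\Pi_2+c_3(1-\Pi_3).$$

*Proof.* As in [9], we use the positivity of the coefficients in
$$F(y):=\frac{(\arccos y)^2}{4\pi^2}=\frac1{2\pi^2}\sum_{k\ge1}\frac{2^k(1-y)^k}{k^2\binom{2k}k}.$$
It implies $F^{(4)}>0$ on $(-1,1]$. By the choice of the $c_i$, the cubic
$$C(y)=\tfrac2{27}-c_1y+c_2(2y^2-1)+c_3(1-4y^3+3y)$$
has the same value and derivative as $F$ at $y=1$ and at $y=-1/2$. The remainder formula for Hermite interpolation gives $F\ge C$ on $[-1,1]$.

Hence $(h-\ell)^2\ge\|\ell\|^2=F(\cos2\pi\ell)\ge C(\cos2\pi\ell)$. Take expectations and use $\mathbb E\cos(2\pi k\ell)=\Pi_k$. ∎

From now on, one coordinate of $h$ is distinguished and labelled $0$. We put
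$$s:=\max_{i\ne0}s_i,\qquad X:=4\nu(h)-V(s_0),$$
where an empty maximum is $0$. By Lemma 1, $X\ge\nu(h^{(0)})$. Note also that $P$ is nondecreasing and 1-Lipschitz, with $P(1/8)=1/16$ and $P(3/16)=19/256$.

**Lemma 3.** *For $h\in\mathcal H$, the following hold.*

1. *If two of the $s_i$ are at least $1/4$, then $\nu(h)\ge1/16$.*
2. *If $|\hat h_i|\le1/4$ for all $i$, then $\nu(h)\ge\lambda(\mathbb Eh^2)$.*
3. *If some $s_i$ is at least $1/4$, then $\nu(h)\ge1/16$.*
4. *If $s\le3/8$, then $X\ge\lambda(s_0)$.*
5. *If $\alpha_0\le3/16$, then $\nu(h)\ge P(\alpha_0)\ge Q(\alpha_0)$.*

*Proof. Statement 1.* Suppose $s_i\ge s_j\ge1/4$ with $i\ne j$. Two applications of Lemma 1 give
$$\nu(h)\ge\tfrac14V(s_j)+\tfrac1{16}V(2s_j)=\tfrac38s_j-\tfrac12s_j^2\ge\tfrac1{16}.$$

*Statement 2.* Put $q=\mathbb Eh^2$ and $R=\mathbf W_1[h]$, so that $\nu(h)=q-R$. We have $|h|^{4/3}\le h^2$ and $\mathbb E\ell^4\le3R^2$. Hölder's inequality gives $R=\mathbb E[h\ell]\le q^{3/4}(3R^2)^{1/4}$, that is, $R\le\sqrt3\,q^{3/2}$. This settles $q\le4/27$.

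For $q>4/27$, it suffices to show $\nu(h)\ge\min\{R/2,1/16\}$, because $\nu(h)\ge R/2$ is equivalent to $\nu(h)\ge q/3$. This is immediate if $R\le8/81$, so let $R>8/81$.

By Statement 1, we may assume that at most one $|\hat h_i|$ is at least $1/8$. Since $0\le\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$,
$$\Pi_1\le e^{-2\pi^2R},\qquad|\Pi_2|\le e^{-8\pi^2(R-1/16)}<0.06.$$
Lemma 2 yields $\nu(h)\ge0.073-0.091e^{-2\pi^2R}$. For $8/81<R\le1/9$, the exponential is below $0.143$, so $\nu(h)>0.059>R/2$. For $R\ge1/9$, it is below $0.112$, so $\nu(h)>1/16$.

*Statement 4 for $s\le1/4$.* Let $m_i$ be an integer nearest to $2\hat h_i$, and put $\tilde h=h-\frac12\sum_im_ix_i$. Its coefficients are $\pm s_i/2$. Its values lie either all in $\mathbb Z$ or all in $\mathbb Z+\frac12$. In the first case, $\mathbb E\tilde h^2\ge\mathbb E|\tilde h|\ge s_0/2$. In the second, $\mathbb E\tilde h^2\ge1/4\ge s_0/2$.

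With $R=\sum_{i\ne0}s_i^2$, we have $4\mathbb E\tilde h^2=4\nu(h)+s_0^2+R$. Therefore $R+X\ge s_0$. Put $\nu'=\nu(h^{(0)})\le X$. Statement 2, applied to the normalization of $h^{(0)}$, gives $\nu'\ge\lambda(R+\nu')$. As $\lambda$ is nondecreasing and 1-Lipschitz,
$$\lambda(s_0)\le\lambda(R+X)\le\lambda(R+\nu')+X-\nu'\le X.$$

*Statement 3.* Relabel so that $s_0\ge1/4$. If $s\ge1/4$, use Statement 1. Otherwise the case just proved gives $4\nu(h)\ge\frac3{16}+\frac1{16}$.

*Statement 4 for $1/4<s\le3/8$.* Here $\|2s\|\ge1/4$, so Statement 3 applies to $h^{(0)}$. Hence $X\ge1/16\ge\lambda(s_0)$.

*Statement 5.* Here $s_0=2\alpha_0\le3/8$. If $s\le3/8$, the first inequality is Statement 4. Suppose $s=s_j>3/8$. If $\alpha_0\le1/8$, Statement 3 gives $\nu(h)\ge1/16\ge P(\alpha_0)$. If $\alpha_0\ge1/8$, then $\|2s_0\|\ge1/4$ and Statement 3 applies to $h^{(j)}$. Thus $4\nu(h)\ge V(s)+1/16\ge4P(\alpha_0)$.

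It remains to check $P\ge Q$. The Lipschitz property and $P(3/16)=19/256$ give $P(x)\ge x-29/256$. For $x\ge1/8$, we have $P(x)\ge1/16\ge\lambda(x)$. For $x\le1/8$, the bound $\lambda(q)\ge q-\sqrt3\,q^{3/2}$, valid for all $q$, gives
$$P(x)\ge x-x^2-\sqrt{3/2}\,x^{3/2}\ge x-\sqrt3\,x^{3/2}=\lambda(x).\qquad∎$$

**Lemma 4.** *Let $h\in\mathcal H$ and $\alpha_0\ge5/16$. If $\alpha_i\le1/6$ for all $i\ne0$, then $\nu(h)\ge2/27$. If $\alpha_i\le19/128$ for all $i\ne0$, then $\nu(h)\ge3/40$.*

*Proof.* For $i\ne0$, put $y_i=\cos(2\pi\alpha_i)\ge1/2$, and let $Y=\prod_{i\ne0}y_i$. Then $\Pi_1\le-\cos(3\pi/8)\,Y\le-0.382Y$. Also $|2y_i^2-1|\le y_i$, so $|\Pi_2|\le Y$. Lemma 2 gives
$$\nu(h)\ge\tfrac2{27}+0.018Y+0.0027(1-\Pi_3),$$
which proves the first claim.

Under the second hypothesis, $y_i\ge\cos(19\pi/64)>0.595$. We claim that $|4y^3-3y|\le y^{1/9}$ on $[0.595,1]$. For $y\ge1/\sqrt2$, the left side is at most $y$. On $[0.595,1/\sqrt2]$, it is decreasing and less than $0.943$, while $0.943^9<0.595$.

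Thus $\Pi_3\le t:=Y^{1/9}$. The function $0.018t^9+0.0027(1-t)$ is minimized at $t_0=60^{-1/8}<0.6$. Its minimum is
$$0.0027\,(1-8t_0/9)>0.0012>\tfrac3{40}-\tfrac2{27}.\qquad∎$$

### B. Properties of the Bounding Function

Define $B:[0,1/2]\to[0,\infty)$ by
$$B=Q\ \text{ on }[0,\tfrac3{16}],\qquad 4B(x)=V(2x)+B(\|2x\|)\ \text{ on }[\tfrac3{16},\tfrac12].\tag{6}$$
To justify this definition, consider the nonnegative 1-Lipschitz functions that equal $Q$ on $[0,\frac3{16}]$ and take the values $\frac1{16},\frac1{16},0$ at $\frac14,\frac38,\frac12$. They form a nonempty complete space under the uniform metric. The recursion maps this space into itself, since it preserves these three values and returns $19/256=Q(3/16)$ at $3/16$. It is a contraction, and $B$ is its fixed point. Equation (6) also gives $B(1/3)=2/27$.

For $x\in[0,1/2]$ and $d=|x-\frac14|$, put
$$p(x):=\tfrac14V(2x)+\tfrac1{16}V(4x)=\tfrac1{16}+\tfrac d4-2d^2\le\tfrac9{128}.$$
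Applying (6) twice gives
$$B(x)=p(x)+\tfrac1{16}B(\|4x\|),\qquad x\in[\tfrac3{16},\tfrac{13}{32}].\tag{7}$$

**Lemma 5.** *The following hold.*

1. *$B$ is nonincreasing on $[1/3,1/2]$.*
2. *$B(x)-x^2$ is nonincreasing on $[3/16,1/2]$.*
3. *$B\ge2/27$ on $[19/64,1/3]$.*
4. *$B\le3/40$ on $[0,1/2]$.*

*Proof.* Almost everywhere, $|B'|\le1$ and
$$B'(x)=\tfrac12-2x+\tfrac12\cdot\begin{cases}B'(2x),&\frac3{16}<x<\frac14,\\-B'(1-2x),&\frac14<x<\frac12.\end{cases}\tag{8}$$

*Statement 1.* Since $Q$ is nondecreasing, (8) gives $B'\ge-1/2$ on $(0,1/4)$. Hence $B'\le0$ on $(3/8,1/2)$. On $(1/3,3/8)$, two applications of (8) give
$$B'(x)=\tfrac54-4x+\tfrac14B'(4x-1)\le\tfrac14B'(4x-1).$$
So the essential supremum $\mu$ of $B'$ on $(1/3,1/2)$ satisfies $\mu\le\max\{0,\mu/4\}$. Thus $\mu\le0$.

*Statement 2.* On $(3/16,1/4)$, Statement 1 gives $B'(x)\le\frac12-2x\le2x$. On $(1/4,1/2)$, (8) gives $B'(x)\le\frac12\le2x$.

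*Statement 3.* Let $x$ minimize $B$ on $[19/64,1/3]$. Put $z=4x-1\in[3/16,1/3]$ and $d=|z-\frac14|$. By (7),
$$B(x)=\tfrac9{128}-\tfrac{d^2}8+\tfrac1{16}B(z).$$
If $z\le5/16$, then $d\le1/16$ and $B(z)\ge p(z)\ge\frac1{16}+2d^2$. So $B(x)\ge19/256>2/27$. If $z>5/16$, then $d\le1/12$ and $B(z)\ge B(x)$. So $\frac{15}{16}B(x)\ge\frac5{72}$, that is, $B(x)\ge2/27$.

*Statement 4.* Outside $[3/16,13/32]$, we have $B\le19/256<3/40$. Inside this interval, (7) gives $B\le\frac9{128}+\frac1{16}\max B$. Hence $\max B\le3/40$. ∎

### C. Proof of Theorem 2

The induction is carried out for the following statement.

**Proposition 3.** *Let $h\in\mathcal H$ and $\beta=\max_i\alpha_i$. For every choice of the distinguished coordinate,*
$$\nu(h)+V(\beta)\ge B(\alpha_0)+V(\alpha_0).$$
*In particular, $\nu(h)\ge B(\beta)$.*

*Proof.* We use induction on the dimension. If $\alpha_0\le3/16$, the claim follows from Lemma 3(5). This covers dimension one, where $\alpha_0=0$.

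Let $\alpha_0>3/16$, and put $\Delta=4V(\beta)-4V(\alpha_0)\ge0$. By (6), we must show that
$$X+\Delta\ge B(s_0).$$
The induction hypothesis for $h^{(0)}$ gives $X\ge B(s)$.

*Case 1: $s\ge s_0$.* Choose $j\ne0$ with $s_j=s$. Every coefficient of $h^{(j)}$ is within $s$ of an integer, and its distinguished coefficient is at distance $s_0$. Lemma 1 and the induction hypothesis give
$$4\nu(h)\ge V(s)+\nu(h^{(j)})\ge B(s_0)+V(s_0).$$

*Case 2: $s<s_0$ and $s_0\ge3/8$.* By Lemma 5(1), $B(s_0)\le1/16$. If $s\le3/8$, Lemma 3(4) gives $X\ge1/16$. Otherwise $X\ge B(s)\ge B(s_0)$.

In the two remaining cases, $s<s_0<3/8$. Since $\alpha_0>3/16$, this forces $\alpha_0=(1-s_0)/2>5/16$.

*Case 3: $\alpha_j>1/4$ for some $j\ne0$.* Then $\beta\ge(1-s_j)/2\ge(1-s)/2$, so $\Delta\ge s_0^2-s^2$. It suffices to show
$$X-s^2\ge B(s_0)-s_0^2.$$
If $s\ge3/16$, this follows from $X\ge B(s)$ and Lemma 5(2). If $s_0\le87/512$, then $B(s_0)=\lambda(s_0)$, and it follows from Lemma 3(4).

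Suppose therefore that $s<3/16$ and $s_0>87/512$. Then $B(s_0)-s_0^2\le5/128$. Indeed, this expression equals $V(s_0)-29/256$ for $s_0\le3/16$, and it is nonincreasing afterwards. If $s\le1/8$, Lemma 3(4) gives
$$X-s^2\ge\tfrac{29}{512}-\tfrac1{64}>\tfrac5{128}.$$
If $1/8\le s<3/16$, Lemma 3(5), applied to $h^{(0)}$, gives
$$X-s^2\ge P(s)-s^2=\tfrac s2-2s^2+\tfrac1{64}\ge\tfrac5{128}.$$

*Case 4: $\alpha_i\le1/4$ for all $i\ne0$.* Then $\alpha_i\le s/2$ for all $i\ne0$. There are three possibilities.

- If $s_0\le1/3$, Lemmas 4 and 5(1) give $\nu(h)\ge2/27\ge B(\alpha_0)$.
- If $s\le19/64$, Lemmas 4 and 5(4) give $\nu(h)\ge3/40\ge B(\alpha_0)$.
- If $s_0>1/3$ and $s>19/64$, Statements 1 and 3 of Lemma 5 give $X\ge B(s)\ge B(s_0)$.

This completes the induction. ∎

We now express $U$ through $B$ and $P$. On $[0,1/2]$, we have $V(x)=\frac x2+\frac14V(2x)=x^2+\frac12V(2x)$. So (6) says that $(V-B)(x)=x^2+\frac14(V-B)(\|2x\|)$ for $x\ge3/16$. Moreover, $\tau(a)\ge2$ exactly when $a\in[3/16,13/32]$. Comparing with (3) gives
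$$U(a)=\begin{cases}V(a)-P(a)=\frac a2-\frac14\lambda(2a),&0\le a\le\frac3{16},\\[2pt] V(a)-B(a)=\frac a2-\frac14B(\|2a\|),&\frac3{16}\le a\le\frac{13}{32},\\[2pt] \frac a2-\frac14P(1-2a),&\frac{13}{32}\le a\le\frac12.\end{cases}\tag{9}$$
The pieces agree at their common endpoints, so $U$ is continuous.

Let $A$ have density $a\le1/2$. We use the standard homogenization
$$h(x_0,\mathbf x)=x_0\,1_A(x_0\mathbf x).$$
Then $h\in\mathcal H$ and $\mathbb Eh^2=\hat h_0=a$. Its other degree-1 coefficients are those of $1_A$, and they have absolute value at most $a$. Hence
$$\beta=\alpha_0=a,\qquad\mathbf W_1[1_A]=V(a)-\nu(h).$$
By (1), it remains to show $\mathbf W_1[1_A]\le U(a)$. For $a\le3/16$, this is Lemma 3(5). For $3/16\le a\le13/32$, it is Proposition 3.

For $a>13/32$, we have $s_0=1-2a<3/16$, and we need $X\ge P(s_0)$. If $s=s_j\ge s_0$ with $j\neq0$, Lemmas 1 and 3(5) give
$$4\nu(h)\ge V(s)+\nu(h^{(j)})\ge V(s_0)+P(s_0).$$
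If $s<s_0$, then $\alpha_i\le a$ forces $\alpha_i=s_i/2<3/32$ for all $i\ne0$. Lemma 4 gives $X\ge\frac3{10}-\frac{39}{256}>\frac{19}{256}\ge P(s_0)$. This proves Theorem 2. ∎

## Appendix B. Proofs of Proposition 1 and Theorem 3

### A. Proof of Proposition 1

*Statement 1.* For $a\le1/4$,
$$2a^2\varphi(a)=2a^{3/2}(1-\sqrt a)=\tfrac a2-\tfrac a2(1-2\sqrt a)^2.$$
We apply (9) on four ranges.

- For $0<a\le3/32$, $U(a)\le\sqrt{3/2}\,a^{3/2}<2a^{3/2}(1-\sqrt a)$.
- For $3/32\le a\le3/16$, $U(a)=a/2-1/64$, while $\frac a2(1-2\sqrt a)^2\le1/128$.
- For $3/16\le a<1/4$, (6) gives $B(2a)\ge a(1-4a)$. Hence $a/2-U(a)\ge a(\frac14-a)>\frac a2(1-2\sqrt a)^2$.
- For $1/4<a<1/2$, $U(a)<a/2=2a^2\varphi(a)$, because $B$ and $P$ are positive at the arguments in (9).

The same formulas give the comparison with (4). Indeed, $a/2-U(a)$ is at least $\min\{a/6,1/64\}$ on $[0,3/16]$, and at least $a(\frac14-a)$ on $[3/16,1/4]$.

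*Statement 2.* Let $N=V-L$. By (2), $4N(x)=V(2x)+N(2x)$. So $N(x)=p(x)+\frac1{16}N(4x)$ on $[0,1/2]$. It follows that $N\le3/40$ and $N\le p+3/640$.

We claim that $N-\lambda\le1/40$ on $[0,1/2]$.

- For $q\ge3/20$, we have $\lambda(q)\ge1/20$.
- For $1/8\le q\le3/20$, we have $N(q)\le p(3/20)+3/640<0.0722$ and $\lambda(q)\ge\lambda(1/8)>0.048$.
- For $q\le1/8$, we have $L(q)\ge3q^2$, so $N(q)-\lambda(q)\le\sqrt3\,q^{3/2}-4q^2$. The right side is largest at $q=27/256$, where it is below $0.015$.

Consequently, for $x\le3/16$,
$$N(x)-P(x)=\tfrac14\big(N(2x)-\lambda(2x)\big)\le\tfrac1{160},\qquad N(x)-Q(x)\le\tfrac1{40}.$$
For finite $\tau$, (2) and (3) show that $U(a)-L(a)$ is $4^{-\tau}$ times the first difference if $\tau\le1$, and $4^{-\tau}$ times the second if $\tau\ge2$. This proves the statement.

*Statement 3.* The first claim follows from (9). For the second, $1-2a\in[1/4,3/8]$, where (7) gives $B\ge p\ge1/16$. ∎

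### B. Proof of Theorem 3

*Statement 1.* If $a\in\mathcal K$ is dyadic, then $\|2^\tau a\|=0$, so $U(a)=L(a)$. If $a\in\{1/8,7/16\}$, then $\tau\le1$ and $\|2^\tau a\|=1/8$, where $V-P=3/64=L$. So again $U(a)=L(a)$. Now apply Theorem 2.

*Statement 2.* Let $K_m$ be the set of points of $\mathcal K$ with reduced denominator $2^m$. Then $K_1=\{1/2\}$ and $K_2=\{1/4\}$. For $m\ge2$,
$$K_{m+1}=\Big\{\frac{1-x}2:x\in K_m\Big\}\cup\Big\{\frac x2:x\in K_m,\ x\ge\frac38\Big\}.$$
By induction, for even $m$ the set $K_m$ has exactly one point in $(0,1/4]$ and none in $[3/8,1/2]$. For odd $m\ge3$, the reverse holds. Hence $|K_m|=\lfloor m/2\rfloor$ for $m\ge2$, and $\sum_{m\le n}|K_m|=\lfloor n^2/4\rfloor+1$.

The integer nearest to $2^n/3$ has density $a_n\ge1/4$. We have $a_1=1/2$ and $\|2a_n\|=a_{n-1}$ for $n\ge2$, so $a_n\in\mathcal K$.

The integer nearest to $2^n/5$ has density $b_l=\frac15(1-(-4)^{-l})$, where $l=\lfloor n/2\rfloor$. For $l\ge1$, we have $b_l\in[3/16,1/4]$ and $\|4b_l\|=b_{l-1}$, while $b_0=0$. So $b_l\in\mathcal K$.

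*Statement 3.* By Proposition 1(2), the excess is at most $1/(1280a^2)\le1/45$. ∎

## Appendix C. Proof of Theorem 4

Given $g:\{-1,1\}^k\to[0,1]$, consider the codes
$$\Big\{(\mathbf x,\mathbf y)\in\{-1,1\}^{k+r}:\ r^{-1/2}\textstyle\sum_iy_i\ge\Phi^{-1}(1-g(\mathbf x))\Big\}.$$
By the central limit theorem, as $r\to\infty$ their densities tend to $\mathbb Eg$, and their degree-1 weights tend to $\mathbf W_1[g]+(\mathbb E\,I(g))^2$. Hence $W\ge G_k$ everywhere.

For the converse, we show that $W$ has a corner at $a_m$. The corner forces nearly optimal codes to be close to functions of $k$ coordinates.

*Step 1: the corner.* By Corollary 1 and (3), and by complementation when $m=1$,
$$W(a)=\sum_{j<m}4^{-j}\|2^ja\|^2+O(|a-a_m|^{3/2})\qquad\text{as }a\to a_m.$$
Near $a_m$, the terms with $j\le m-2$ are smooth, and the last term equals $(2^{-m}-|a-a_m|)^2$. Therefore $W^*:=W(a_m)=L(a_m)$, and the one-sided derivatives satisfy
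$$W'_-(a_m)-W'_+(a_m)=2^{2-m}.\tag{10}$$

*Step 2: a limiting linear form.* Suppose the theorem fails. The function $W$ is continuous, and $G_k$ is upper semicontinuous by compactness. So there are indicators $f_l$ with means $\mu_l\to a_m$ such that
$$\mathbf W_1[f_l]\to W^*,\qquad\mathbf W_1[f_l]>G_k(\mu_l).\tag{11}$$
After permuting and reflecting coordinates, their degree-1 coefficients are nonnegative and nonincreasing. We pad them with zeros and pass to a subsequence along which the $i$-th coefficient converges to some $b_i$ for every $i$.

Let $S_l$ be the degree-1 part of $f_l$. By Lindeberg's theorem, $S_l$ converges in law, jointly with $x_1,\dots,x_k$, to
$$S=\sum_ib_ix_i+\sigma Z,\qquad\sum_ib_i^2+\sigma^2=W^*,$$
where $Z$ is an independent standard Gaussian. Limits of this form are also used in [10].

For a random variable $T$, let $H_T(a)$ be the integral over $[0,a]$ of its nonincreasing quantile function. For dyadic $a$, we have $H_{S_l}(a)=\mathbb E[fS_l]$ for some indicator $f$ of mean $a$. Hence
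$$2H_{S_l}(a)-\mathbf W_1[f_l]\le\mathbf W_1[f]\le W(a).$$
Also $H_{S_l}(\mu_l)\ge\mathbb E[f_lS_l]=\mathbf W_1[f_l]$. The second moments are bounded, so $H_{S_l}\to H_S$ uniformly. Thus $2H_S-W^*\le W$ on $[0,1]$, with equality at $a_m$.

*Step 3: a gap.* By (10), the quantile function of $S$ jumps by at least $2^{1-m}$ at $a_m$. So there is $t$ with
$$\mathbb P(|S-t|<2^{-m})=0,\qquad\mathbb P(S>t)=a_m.\tag{12}$$
In particular, $\sigma=0$. For $i>k$, we have $b_i^2\le W^*/(k+1)<4^{-m}$, so flipping $x_i$ cannot move $S$ across the gap. The event $\{S>t\}$ is therefore almost surely invariant under each such flip. By the zero-one law, its indicator is almost surely a function $f^*$ of $x_1,\dots,x_k$.

*Step 4: conclusion.* We have
$$\mathbb E\big[\,|1_{\{S_l>t\}}-f_l|\,|S_l-t|\,\big]=\mathbb E(S_l-t)_++t\mu_l-\mathbf W_1[f_l]\longrightarrow H_S(a_m)-W^*=0.$$
Together with (12) and the joint convergence in law, this gives $\mathbb E|f_l-f^*|\to0$.

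Let $g_l=\mathbb E[f_l\mid x_1,\dots,x_k]$. For large $l$, every value of $g_l$ is within $a_0$ of $0$ or $1$. By (5) and complementation, the section of $f_l$ at $\mathbf x\in\{-1,1\}^k$ has a degree-1 coefficient vector of norm at most $I(g_l(\mathbf x))$. The triangle inequality now gives
$$\mathbf W_1[f_l]\le\mathbf W_1[g_l]+\big(\mathbb E\,I(g_l)\big)^2\le G_k(\mu_l),$$
which contradicts (11). ∎
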